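# A CHARACTERIZATION OF UNIVERSAL $f$-DIVERGENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call an $f$-divergence universal if every contrast function on every compact manifold is exactly that divergence on some smooth statistical model. For smooth convex $f$ with $f''(1)>0$, we prove that universality is equivalent to three conditions: unbounded asymmetry, a non-zero skewness coefficient, and the failure, at every real order $\kappa>2$, of an integral inequality for location families on the circle. At each even order the last condition is a strict inequality between Taylor coefficients, which we compute at order four. Amari's $\alpha$-divergence is universal if and only if $|\alpha|\ge1$. If the model need only be continuously differentiable in quadratic mean, asymmetry alone decides. This last result extends to the smooth monotone and regular divergences that lose information at a rate comparable with an $f$-divergence.

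*Key words and phrases:* Contrast function, $f$-divergence, isometric embedding, monotone divergence, $\alpha$-divergence, yoke.

## 1. Introduction

A discrepancy between two values $x,y$ of a parameter can be introduced in two ways. One may choose a model $\{P_x\}$ and a divergence $D$ that does not increase when data are grouped, and use $D(P_x,P_y)$. One may also write down a contrast function $\rho(x,y)$ directly on the parameter space, as in Eguchi (1992) or in the theory of yokes (Blæsild (1991)). Corcuera and Giummolè (1998), extending Čencov (1972), expanded monotone and regular divergences up to fourth order. They concluded that inference should rest on such divergences, and observed that monotonicity cannot even be formulated for a contrast function. This leaves open how much more general the second approach is. For which $D$ can the equation

$$D(P_x,P_y)=\rho(x,y)\qquad\text{for all }x,y \tag{1.1}$$

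be solved for the model, whatever $\rho$ may be?

The infinitesimal version of the question is well understood. The derivatives of $\rho$ up to third order on the diagonal define a metric and a cubic tensor, and every such pair arises in this way (Matumoto (1993)). Answering a question of Lauritzen (1987), Lê (2005, 2007) proved that on a compact manifold every such pair is the Fisher metric and the Amari–Čencov tensor of a model. See also Ay *et al.* (2017) and Marugame (2021). These theorems prescribe three derivatives of (1.1) at $x=y$. As for exact values, Harremoës and Vajda (2011) describe what happens for two distributions, and Schoenberg (1938) gives the obstruction for the Hellinger distance.

In this paper we answer the question on compact manifolds for all $f$-divergences with a smooth generator and $f''(1)>0$ (Theorem 4.1). The answer depends on the whole Taylor expansion. In terms of the coefficients $D_1,D_2,D_3$ of Corcuera and Giummolè, a smooth solution of (1.1) can exist for every $\rho$ only if

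$$D_1+2D_2\neq0,\qquad 5D_1+27(D_2+D_3)>0 .$$

There is a further inequality at every even order, as well as conditions of fractional order and a condition of asymmetry. All these obstructions appear on the circle, and we prove that there are no others in any dimension. The Kullback–Leibler and $\chi^2$ divergences meet all the conditions, but the Kullback–Leibler divergence plus a large multiple of the squared Hellinger distance does not. For models that are only continuously differentiable in quadratic mean, every obstruction except asymmetry disappears (Theorem 4.2).

## 2. Basic definitions

Throughout, $M$ is a compact smooth manifold, possibly with boundary, and $\|\cdot\|_r$ denotes a $C^r$ norm, increasing in $r$, with $\|\cdot\|_0$ the supremum norm. Let $\mathcal E$ be the Fréchet space of smooth real functions on $M\times M$ that vanish on the diagonal together with their first derivatives.

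DEFINITION 2.1. A *contrast function* is a $\rho\in\mathcal E$, positive off the diagonal, such that in local coordinates $\rho(x,y)=g_x(y-x,y-x)+O(|y-x|^3)$ for a Riemannian metric $g$.

Contrast functions form an open convex cone in $\mathcal E$. By Nash (1956), $(M,g)$ has a smooth isometric embedding in $\mathbb R^d$, with $d$ depending only on $\dim M$. (If there is a boundary, first extend $g$ to the double.) In such an embedding, writing $s=y-x$,

$$\rho(x,y)=|s|^2+O(|s|^3). \tag{2.1}$$

DEFINITION 2.2. A *generator* is a smooth convex function $f$ on $(0,\infty)$ with $f(1)=f'(1)=0$ and $f''(1)>0$. For equivalent probabilities $P,Q$ we put
$$D_f(P,Q)=\int f\Big(\frac{dQ}{dP}\Big)dP,\qquad f^*(t)=tf(1/t),\qquad c_n=\frac{f^{(n)}(1)}{n!}.$$

Thus $D_{f^*}(P,Q)=D_f(Q,P)$. The coefficients $D_1,D_2,D_3,D_4$ of $D_f$ in the expansion of Corcuera and Giummolè are $c_2,c_3,c_4,0$.

For a positive smooth function $u$ on $M$, define
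$$K_u(x,y)=u(x)f\Big(\frac{u(y)}{u(x)}\Big),\qquad N_r(u)=\|u\|_r\big(\|u\|_r\|1/u\|_0\big)^r+\|K_u\|_r .$$
Both are homogeneous of degree one in $u$, and $K_u\in\mathcal E$.

DEFINITION 2.3. A *model* is a family $\{P_x\}_{x\in M}$ of probabilities with positive densities $p(x,\zeta)$ with respect to a $\sigma$-finite measure $\mu$. It is *smooth* if each $p(\cdot,\zeta)$ is smooth and $\int N_r(p(\cdot,\zeta))\,\mu(d\zeta)<\infty$ for every $r$.

In a smooth model, the likelihood ratios and all derivatives of the log-likelihood have moments of every order, uniformly in the parameter. Moreover $D_f(P_x,P_y)=\int K_{p(\cdot,\zeta)}(x,y)\,\mu(d\zeta)$ can be differentiated under the integral sign any number of times.

DEFINITION 2.4. $D_f$ is *universal* if, for every $M$ and every contrast function $\rho$ on $M$, there is a smooth model with $D_f(P_x,P_y)=\rho(x,y)$ for all $x,y$.

We shall build models from finite pieces.

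DEFINITION 2.5. A *block* is a finite list $\mathbf u=(u_1,\dots,u_n)$ of positive smooth functions whose sum is a constant $|\mathbf u|$, called its mass. We put $K_{\mathbf u}=\sum K_{u_j}$ and $N_r(\mathbf u)=\sum N_r(u_j)$.

Blocks can be concatenated and multiplied by positive numbers. Any $u$ belongs to a block $(u,c-u)$, and

$$K_{c-u}\to0\quad\text{in }C^\infty\text{ as }c\to\infty. \tag{2.2}$$

## 3. The circular case

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over tori refer to normalized Haar measure. For a positive smooth $m$ on $\mathbb T$, put
$$\Psi_m(s)=\int K_m(t,t+s)\,dt .$$
When $m$ is a density, this is the divergence of the location family it generates.

For a smooth $\psi$ on $\mathbb T$ with $\psi(0)=0$, and $\kappa>0$, define $A_n(\psi)$ and $\Lambda_\kappa(\psi)$ by
$$\frac{\psi(s)+\psi(-s)}2=\sum_{n\ge1}A_n(\psi)(1-\cos ns),\qquad \Lambda_\kappa(\psi)=\sum_{n\geq1} n^\kappa A_n(\psi).$$
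The number $\Lambda_2(\Psi_m)$ is $2c_2$ times the Fisher information of $m$, and $\Lambda_\kappa(\Psi_m)$ is its analogue of order $\kappa$. Our three conditions on $f$ are the following.

**(A)** $f^*/f$ is unbounded on $(0,\infty)\setminus\{1\}$.

**(B)** $c_2+2c_3\ne0$.

**(C)** For every real $\kappa>2$ there is a positive smooth $m$ on $\mathbb T$ with $\Lambda_\kappa(\Psi_m)<0$.

We write (C$_\kappa$) for the last condition at a single order $\kappa$.

The three conditions, and universality, are unchanged when $f$ and $f^*$ are exchanged. The ratio $f^*/f$ tends to $1$ at $t=1$ and takes reciprocal values at $t$ and $1/t$. Hence, under (A), we may and shall assume that along some sequence $\eta\to0$,

$$f(\eta)\to\infty,\qquad f^*(\eta)/f(\eta)\to0,\qquad f^*(\eta)\le f(\eta). \tag{3.1}$$

Since $f$ and $f^*$ decrease on $(0,1]$, every $u$ with $\eta\le u\le1$ satisfies

$$K_u(x,y)\le\begin{cases}u(x)f(\eta)&\text{if }u(x)\ge u(y),\\ u(y)f^*(\eta)&\text{if }u(x)\le u(y).\end{cases} \tag{3.2}$$

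### 3.1 *Necessity of the conditions*

Let $\psi_n(m)$ be the coefficient of $s^n$ in the Taylor series of $\Psi_m$. Expanding $m(t+s)/m(t)$ and integrating by parts, we obtain

$$\psi_3(m)=\frac{c_2+2c_3}{2}\int\frac{m'^3}{m^2},\qquad \psi_4(m)=\Big(\frac{2c_2}9+c_3+c_4\Big)\int\frac{m'^4}{m^3}-\frac{c_2}{12}\int\frac{m''^2}{m}. \tag{3.3}$$

THEOREM 3.1. *Let $f$ be a generator. If every contrast function of the form $\psi(y-x)$ on $\mathbb T$ equals $D_f(P_x,P_y)$ for some smooth model, then* (A), (B) *and* (C) *hold.*

PROOF. If $f^*\le Cf$, every such $\psi$ satisfies $\psi(-1)\le C\psi(1)$, and some contrast function violates this.

For the other two conditions, average the identity $\psi(s)=D_f(P_t,P_{t+s})$ over $t$. This gives $\psi=\int\Psi_{p(\cdot,\zeta)}\,\mu(d\zeta)$, with absolute convergence in every $C^r$.

If (B) fails, then $\psi'''(0)=0$ by (3.3). This excludes $\psi(s)=(1-\cos s)(2+\sin s)$.

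If (C$_\kappa$) fails, then $\Lambda_\kappa(\psi)\ge0$. This excludes
$$\psi(s)=(1-\cos s)-\varepsilon(1-\cos2s),\qquad 2^{-\kappa}<\varepsilon<1/4,$$
which defines a contrast function because $1-\cos2s\le4(1-\cos s)$. □

### 3.2 *The Taylor coefficients*

At even orders, condition (C) depends only on the local expansion of the divergence.

THEOREM 3.2. *For every even $n\ge4$ there is a finite number $\tau_n=\tau_n(c_2,\dots,c_{n-1})$ such that a generator satisfies* (C$_n$) *if and only if $(-1)^{n/2}c_n>\tau_n$. For $n=4$ the condition is*
$$5c_2+27(c_3+c_4)>0. \tag{3.4}$$

PROOF. Put $h=n/2$ and $l=\log m$. Then
$$\frac{\Lambda_n(\Psi_m)}{n!}=(-1)^{h+1}\psi_n(m)=R(m)-(-1)^hc_n\int m\,l'^n,$$
where $R$ involves only $c_2,\dots,c_{n-1}$. The equivalence therefore holds with $\tau_n=\inf R(m)/\int m\,l'^n$, the infimum being over non-constant $m$. We must show that $\tau_n>-\infty$.

The functional $R(m)$ is a linear combination of integrals $\int m\,l^{(j_1)}\cdots l^{(j_k)}$ with all $j_a\geq1$ and $\sum j_a=n$. After integrating by parts we may assume that all $j_a\le h$. The only quadratic term is then $\int m\,(l^{(h)})^2$. Its coefficient is positive, since $R(1+\varepsilon\cos t)=c_2\varepsilon^2/n!+O(\varepsilon^3)$. Every other term contains a derivative of order less than $h$.

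Let $y_j=(\int m|l^{(j)}|^{n/j})^{1/n}$ and $Y=\max_{1\le j\le h}y_j$. By Hölder's inequality, each of the integrals above is at most $\prod y_{j_a}^{j_a}$ in absolute value. For $2\le j<h$, one integration by parts in $y_j^n$ gives
$$y_j^{2j}\le C\,y_{j-1}^{j-1}\big(y_{j+1}^{j+1}+y_1y_j^j\big),\qquad\text{so that}\qquad (y_j/Y)^{2j}\le 2C\,(y_{j-1}/Y)^{j-1}.$$
If $y_1/Y$ is below a sufficiently small $\delta$, all the ratios $y_j/Y$ with $j<h$ are small. In that case $Y=y_h$ and $R(m)>0$. Otherwise $R(m)\ge-C'Y^n\ge-C'\delta^{-n}y_1^n$. Hence $\tau_n$ is finite.

For $n=4$, the substitution $m=z^3$ turns (3.3) into
$$\psi_4(m)=3\big(5c_2+27c_3+27c_4\big)\int\frac{z'^4}{z}-\frac{3c_2}4\int z\,z''^2 . \tag{3.5}$$
Condition (C$_4$) asks that this be positive for some $z$, so (3.4) is necessary. For the converse take $z=(\sin^2t+\varepsilon^2)^{1/2}$, for which $z''=-z+\varepsilon^2(1+\varepsilon^2)z^{-3}$. As $\varepsilon\to0$, the first integral in (3.5) diverges and the second stays bounded. □

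*Remark.* The obstructions of orders three and four are not confined to $f$-divergences. Suppose that a divergence $D$, with $D_0=0$ and $D_1>0$, has the expansion (4.2) of Corcuera and Giummolè (1998) on a smooth model over $\mathbb T$. Suppose also that $D(P_t,P_{t+s})=a_2s^2+a_3s^3+a_4s^4+o(s^4)$ for every $t$. The Fisher information is then the constant $a_2/D_1$. Averaging the coefficients over $t$ and using (3.3) and (3.5), we find that $a_3=0$ if $D_1+2D_2=0$, and that $a_4\le D_4a_2^2/D_1^2$ if $5D_1+27(D_2+D_3)\le0$.

### 3.3 *The $\alpha$-divergences*

Let $f_a$ be the generator with $f_a''(t)=t^{a-2}$. It gives the $\alpha$-divergence of Amari (1985) with $\alpha=2a-1$, and $f_a^*=f_{1-a}$. In particular $D_{f_0}$ is the Kullback–Leibler divergence. For $f_a$,

$$c_2+2c_3=\frac{2a-1}{6},\qquad 5c_2+27(c_3+c_4)=\frac{(3a-1)(3a-2)}{8}. \tag{3.6}$$

For powers, the inequality contained in (3.5) is known in analysis. The interval $[1/3,2/3]$ corresponds to the exponents $3/2\le p\le3$ of Langer and Maz'ya (1999); see also Bernis (1996).

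PROPOSITION 3.1. *If $a\le0$ or $a\ge1$, then $f_a$ satisfies* (A), (B) *and* (C). *If $0<a<1$, it does not satisfy* (A).

PROOF. For $0<a<1$, both $f_a$ and $f_a^*$ have finite positive limits at $0$, so (A) fails. By symmetry it remains to treat $a\le0$. Then $f_a(0+)=\infty$ and $f_a^*(0+)<\infty$, which gives (A). Condition (B) follows from (3.6).

Let $v$ be a positive smooth function on $\mathbb T$. If $a<0$, put $m=v^{1/a}$ and $H(v)=v^{-1+1/a}/(a(a-1))$. If $a=0$, put $m=H(v)=e^{-v}$. In both cases
$$\Psi_m(s)=\int H(v(t))\,[v(t+s)-v(t)]\,dt .$$
Choose $v(t)=1+2N^2(1-\cos t)+b\cos Nt$, with $0<b<1$ and $N\geq2$ an integer. Since $v$ is even,

$$\Psi_m(s)=2N^2(1-\cos s)\int H(v)\cos t\,dt-b\,(1-\cos Ns)\int H(v)\cos Nt\,dt. \tag{3.7}$$

Substitute $t=z/N$. By dominated convergence, the first integral is $O(1/N)$ and the second is $(J(b)+o(1))/(2\pi N)$, where
$$J(b)=\int_{\mathbb R}H(1+z^2+b\cos z)\cos z\,dz .$$
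The function $H(1+z^2)$ is a positive mixture of centred Gaussian functions, so $J(0)>0$. Fix $b$ so small that $J(b)>0$. Then
$$2\pi N\Lambda_\kappa(\Psi_m)=O(N^2)-bN^\kappa(J(b)+o(1)),$$
which is negative for large $N$ whenever $\kappa>2$. □

## 4. The general case

We now show that the circle has revealed every obstruction. As in Nash (1956), the proof combines an approximation statement with an openness statement. Let $\mathcal B_r$ be the closure in $\mathcal E$ of the convex set $\{K_{\mathbf u}:N_r(\mathbf u)\le1\}$.

PROPOSITION 4.1. *Under* (B) *and* (C), *the set $\mathcal B_r$ has non-empty interior in $\mathcal E$ for every $r\geq 1$.*

PROPOSITION 4.2. *Under* (A), (B) *and* (C), *for every $\varepsilon>0$, every contrast function belongs to the closure in $\mathcal E$ of $\{K_{\mathbf u}:|\mathbf u|\le\varepsilon\}$.*

Both propositions are proved in the Appendix. They lead to our main result.

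THEOREM 4.1. *Let $f$ be a generator. Then $D_f$ is universal if and only if* (A), (B) *and* (C) *hold. In that case every contrast function on a compact manifold is realized by a smooth model on a countable sample space.*

PROOF. Necessity is Theorem 3.1. Assume the three conditions and fix a contrast function $\rho$.

We first show that, for each $r$, the function $\rho$ is interior to $C_r\mathcal B_r$ for some $C_r\geq1$. Let $E$ be interior to $\mathcal B_r$, and take $\delta>0$ so small that $\rho-\delta E$ is a contrast function. By Proposition 4.2 there is a block $\mathbf u$ such that $\rho-K_{\mathbf u}$ is interior to $\delta\mathcal B_r$. The assertion follows from the inclusion $K_{\mathbf u}+\delta\mathcal B_r\subseteq(N_r(\mathbf u)+\delta)\mathcal B_r$.

Choose open neighbourhoods $\mathcal U_r\subseteq C_r\mathcal B_r$ of $\rho$ whose elements satisfy $\|E-\rho\|_0<1$. We construct blocks $\mathbf u_0,\mathbf u_1,\dots$ and numbers $0<\varepsilon_r\le2^{-r-1}/C_r$ such that
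$$\rho_r:=\rho-\sum_{j<r}K_{\mathbf u_j}\in\varepsilon_r\mathcal U_r,\qquad r\ge1 .$$

Fix $\varepsilon_1$. Proposition 4.2, applied to $(1-\varepsilon_1)\rho$, gives $\mathbf u_0$ with $|\mathbf u_0|\le1/4$ and $\rho_1\in\varepsilon_1\mathcal U_1$. Given $\rho_r$, take $\varepsilon_{r+1}$ so small that $\rho_r-\varepsilon_{r+1}\rho$ still lies in $\varepsilon_r\mathcal U_r\subseteq2^{-r-1}\mathcal B_r$. Approximating this function closely enough, we obtain $\mathbf u_r$ with $N_r(\mathbf u_r)\le2^{-r-1}$ and $\rho_{r+1}\in\varepsilon_{r+1}\mathcal U_{r+1}$.

Since $|\mathbf u_r|\le N_r(\mathbf u_r)$, the total mass is at most $3/4$. The components of all the blocks, together with one positive constant, are therefore the probabilities of a model on a countable set. This model is smooth because $N_k(\mathbf u_r)\le2^{-r-1}$ for $r\ge k$. Its divergence is $\sum_rK_{\mathbf u_r}$, which equals $\rho$ because $\rho_r\to0$ uniformly. □

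COROLLARY 4.1. *The $\alpha$-divergence is universal if and only if $|\alpha|\ge1$. The divergence $D_{f_0}+\lambda D_{f_{1/2}}$ is not universal for $\lambda\ge8$, although it lies between $D_{f_0}$ and $(1+2\lambda)D_{f_0}$.*

PROOF. The first statement follows from Theorem 4.1 and Proposition 3.1. For the second, by (3.6) the left side of (3.4) equals $1/4-\lambda/32$. The comparison holds because $f_{1/2}(t)=2(\sqrt t-1)^2\le2f_0(t)$. □

The next corollary shows that there are many other universal divergences, and that no finite number of Taylor coefficients guarantees universality.

COROLLARY 4.2. (i) *For each $a\notin(0,1)$ there is $R>1$ such that $D_f$ is universal for every generator $f$ that satisfies* (A) *and equals $f_a$ on $[1/R,R]$.*

(ii) *Given $k$, any generator can be changed in an arbitrarily small neighbourhood of $1$, keeping $c_2,\dots,c_k$, into a generator whose divergence is not universal.*

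PROOF. (i) By symmetry let $a\leq0$. Take $m$ as in (3.7) with $\Lambda_4(\Psi_m)<0$ and $A_N(\Psi_m)<0$. The same $m$ then serves for all $\kappa\ge4$. It involves only the values of $f$ on $[1/R,R]$, where $R=\max m/\min m$.

For $2<\kappa<4$, condition (C$_\kappa$) follows from (A). Otherwise the functional $w(E)=\Lambda_\kappa\big(\int E(t,t+\cdot)\,dt\big)$ would be non-negative on every $K_u$. By Lemma 5.4 of the Appendix, it would then be a non-negative measure off the diagonal. However,
$$n^\kappa=-C_\kappa\int_0^\infty\Big(1-\cos ns-\frac{n^2s^2}2\Big)s^{-1-\kappa}ds,\qquad C_\kappa>0 .$$
Hence $\Lambda_\kappa(\psi)=-C_\kappa\int_0^\infty\psi(s)s^{-1-\kappa}ds<0$ for every non-zero even $\psi\ge0$ vanishing near $0$, a contradiction.

(ii) Take an even $n>\max(k,2)$ and a cutoff function $\chi$ equal to $1$ near $0$. Add $\lambda(t-1)^n\chi((t-1)/\delta)$ to the generator. By Theorem 3.2, $\lambda$ can be chosen so that (C$_n$) fails. Convexity is preserved for small $\delta$. □

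### 4.1 *Models differentiable in quadratic mean*

Conditions (B) and (C) come from the smoothness of the model. They disappear when only one derivative is required, as curvature obstructions do for the $C^1$ embeddings of Nash (1954). Here we can also go beyond $f$-divergences.

Following Corcuera and Giummolè (1998), we call $D$ *monotone* if Markov kernels do not increase it. We call it *regular* if it is the limit of its values along increasing sequences of finite partitions generating the $\sigma$-field.

DEFINITION 4.1. Let $D$ be monotone and regular, with $D(P,P)=0$, and smooth on pairs of strictly positive distributions on each finite set. We say that $D$ is *of type $f$* if there are constants $0<a\le b$ with the following property: whenever classes of such a pair are merged, the decrease of $D$ lies between $a$ and $b$ times the decrease of $D_f$.

Besides $D_f$ itself, examples are $\Phi(D_{h_1},\dots,D_{h_k})$. Here the $h_j$ are generators with $h_j''$ between positive multiples of $f''$, and $\Phi$ is smooth, with $\Phi(0)=0$ and first partial derivatives between positive constants. These examples may have $D_4\ne0$.

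THEOREM 4.2. *For a generator $f$ and a divergence $D$ of type $f$, the following are equivalent:*

1. *$f$ satisfies* (A);
2. *every contrast function $\rho$ on a compact manifold equals $D(P_x,P_y)$ for a model such that $x\mapsto\sqrt{p(x,\cdot)}$ is $C^1$ into $L^2(\mu)$.*

*In that case the sample space can be taken countable, with the metric $g$ of $\rho$ equal to $D_1$ times the Fisher metric.*

PROOF. Merging all classes gives $aD_f\le D\le bD_f$ on finite sets. If $f^*\le Cf$, regularity yields $D(Q,P)\le(bC/a)D(P,Q)$ for all equivalent $P,Q$, so statement 2 fails.

Assume now (3.1). We claim that there is $\theta>0$, depending only on $f$ and $\dim M$, such that for every contrast function $\rho$ there are blocks of arbitrarily small mass with

$$\theta\rho\le K_{\mathbf u}\le\rho. \tag{4.1}$$

Embed $M$ as in (2.1) and consider the block
$$c\lambda^{-2}\big(1\pm\tfrac12\cos\lambda x_j,\ 1\pm\tfrac12\sin\lambda x_j\big)_{j\le d}.$$
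Its kernel lies between two positive multiples, depending only on $f$, of $c\lambda^{-2}\sum_j(1-\cos\lambda s_j)$. Fix $c=c(f)$ so that the kernel is at most $|s|^2/4$. For large $\lambda$ the mass is small, the kernel is at most $\rho/3$ everywhere, and it is at least $\theta_1(f)\rho$ for $|s|\le1/\lambda$. Fix such a $\lambda$.

Next tile $\mathbb R^d$ by small equal cubes, and denote by $U'$ the double of a cube $U$. Consider the finitely many pairs $(U,V)$ for which $U\times V$ contains a point of $M\times M$ with $|s|\ge1/\lambda$. If the cubes are small enough, $U'$ and $V'$ are at positive distance, and $\rho$ lies between some $\rho_{UV}>0$ and $2\rho_{UV}$ on $(U'\times V')\cap(M\times M)$.

Take smooth $\chi_U,\chi_V$ with values in $[0,1]$, equal to $1$ on $U,V$ and supported in $U',V'$ respectively. For small $\delta$ and $\eta$ put
$$\sqrt u=\sqrt\eta+\delta(1-\chi_V)+(1-\delta-\sqrt\eta)\chi_U .$$
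Then $\eta\le u\le1$, and $K_u=f(\eta)$ on $U\times V$. By (3.2), $K_u(x,y)\le Cf(\eta)(\sqrt{u(x)}-\sqrt{u(y)})^2$. The following bounds cover all pairs $(x,y)$:

- if $x,y\notin U'$, then $K_u\le Cf(\eta)\delta^2|s|^2$;
- if $x,y\notin V'$, then $u(x),u(y)\geq\delta^2$ and $K_u\le C_\delta|s|^2$;
- on $U'\times V'$ we have $K_u\le f(\eta)$, and on $V'\times U'$ we have $K_u\le f^*(\eta)$.

Also $K_{2-u}\le C|s|^2$. Given $\delta'>0$, choose first $\delta$ and then $\eta$ in (3.1). The block $(u,2-u)/f(\eta)$ then has mass at most $\delta'$. Its kernel is at least $1$ on $U\times V$, and at most $1_{U'\times V'}+\delta'|s|^2$ everywhere.

Each point lies in at most $3^{2d}$ of the sets $U'\times V'$. Multiply these blocks by $3^{-2d-1}\rho_{UV}$ and append them to the first block. For small $\delta'$ this proves (4.1).

We now construct finite models $P^n$, each with a spare atom of constant probability greater than $1/2$, such that $\rho_n=\rho-D(P^n_x,P^n_y)$ is a contrast function. Start from the one-point model. Given $P^n$, apply (4.1) to $\rho_n/(2b)$, with mass at most $2^{-n-2}$, and split the resulting block $\mathbf u_n$ off the spare atom. This raises $D_f$ by $K_{\mathbf u_n}$. By Definition 4.1,
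$$\tfrac12\rho_n\le\rho_{n+1}\le\Big(1-\frac{a\theta}{2b}\Big)\rho_n .$$
So $\rho_{n+1}$ is a contrast function, and $\rho_n/\rho\to0$ geometrically. By regularity, the limiting countable model has divergence $\rho$.

Comparing second order terms in $K_{\mathbf u_n}\le\rho_n/(2b)$ shows that the contributions of the blocks to the Fisher metric decrease geometrically, uniformly on $M$. Thus $\sqrt p$ is $C^1$ into $\ell^2$. Finally, the second order term of $D$ on $P^n$ is $D_1$ times the Fisher metric of $P^n$ (Čencov (1972); Corcuera and Giummolè (1998), Theorem 3.3). Letting $n\to\infty$ gives the last assertion. □

### 4.2 *Concluding remarks*

When $D_f$ is universal, the two approaches of the Introduction produce exactly the same functions on a compact parameter space. Any identity or inequality for the function $D_f(P_x,P_y)$ that holds on all smooth models then holds for all contrast functions.

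In contrast with Lê's theorem, finite sample spaces do not suffice. On $n$ points the Kullback–Leibler divergence is a kernel of rank at most $n+1$, whereas a contrast function may have infinite rank.

Condition (C) is a variational condition in one variable, and we have not found a closed form for it in general. Non-compact parameter spaces are not treated here. For smooth models and monotone divergences other than $f$-divergences, we have only the necessary conditions in the Remark of Section 3.2.

## 5. Appendix

We prove Propositions 4.1 and 4.2 by duality. Embed $M$ in $\mathbb R^d$ and write $s=y-x$. A continuous linear functional $w$ on $\mathcal E$ extends to $C^\infty(M\times M)$, and so defines a compactly supported distribution on $\mathbb R^d\times\mathbb R^d$. We extend it to complex functions by linearity, and put
$$\varphi_w(\omega)=w(1-\cos\omega\cdot s),\qquad\omega\in\mathbb R^d .$$

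For a vector or matrix $L$, let $\langle L\rangle=1+\|L\|$. For $F$ on $\mathbb T^k\times\mathbb T^k$, a real $k\times d$ matrix $L$ and $t\in\mathbb T^k$, let $F_{L,t}(x,y)=F(Lx+t,Ly+t)$ and $F_L=F_{L,0}$. For a block $\mathbf m$ on $\mathbb T^k$, let $\Psi_{\mathbf m}(S)=\int K_{\mathbf m}(t,t+S)\,dt$.

We say that a set $W$ of such distributions has *exponent* $\gamma\geq0$ if, for every block $\mathbf m$ on a torus, there is a constant $C_{\mathbf m}$ with

$$w\big((K_{\mathbf m})_{L,t}\big)\ge-C_{\mathbf m}\langle L\rangle^\gamma\qquad\text{for all }w\in W,\ L,\ t. \tag{5.1}$$

The set
$$W_r=\{w:\ w(K_{\mathbf u})\ge-N_r(\mathbf u)\text{ for all blocks }\mathbf u\}$$
has exponent $r(r+1)$, and the set
$$W_*=\{w:\ w(K_{\mathbf u})\ge-|\mathbf u|\text{ for all blocks }\mathbf u\}$$
has exponent $0$.

The first lemma uses (C) to bound $w$ on even functions of $s$.

LEMMA 5.1. *Assume* (C). *Let $W$ have exponent $\gamma$, and let $\kappa>\max(2,\gamma)$. There are $C$ and $R\geq1$ such that, for all $w\in W$,*
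$$I_w(\kappa):=\int_{|\omega|>1}|\varphi_w(\omega)|\,|\omega|^{-\kappa-d}d\omega\le C\Big(1+\sup_{|\omega|\le R}|\varphi_w(\omega)|\Big).$$

PROOF. Write $\varphi=\varphi_w$. For a block $\mathbf m$ on $\mathbb T$, average (5.1) over $t$ and over $L=\pm\omega$. This gives

$$\sum_{n\ge1}A_n(\Psi_{\mathbf m})\,\varphi(n\omega)\ge-C|\omega|^\gamma,\qquad|\omega|\ge1. \tag{5.2}$$

Fix $\kappa_0>\max(2,\gamma)$. By (C) and (2.2), there is a block whose coefficients $a_n=A_n(\Psi_{\mathbf m})$ satisfy $\sum a_nn^{\kappa_0}=-1$. For small $\varepsilon$, a multiple of the block $(1\pm\varepsilon\cos t)$ has coefficients $b_n$ with $b_1=1$ and $\sum_{n\ge2}|b_n|n^{\kappa_0+1}\le1/8$. Choose $\max(2,\gamma)<\kappa_1<\kappa_0<\kappa_2\le\kappa_0+1$ and $R\geq1$ so that
$$\sum_n|a_n|(n^{\kappa_2}-n^{\kappa_1})\le\tfrac18,\qquad\sum_{n>R}|a_n|n^{\kappa_2}\le\tfrac18 .$$
With $S=\sup_{|\omega|\le R}|\varphi|$, we claim that

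$$I_w(\kappa_2)<\infty\quad\Longrightarrow\quad I_w(\kappa_1)\le C(1+S), \tag{5.3}$$

where $C$ does not depend on $w$.

For $\lambda\geq1$ put $h(\omega)=1_{|\omega|>1}\min(|\omega|^{-\kappa_1},\lambda|\omega|^{-\kappa_2})$. All integrals below refer to the dilation invariant measure $|\omega|^{-d}d\omega$. The hypothesis of (5.3) gives $\int|\varphi|h<\infty$. For $|\omega|>1$, the ratio $h(\omega/n)/h(\omega)$ lies in $[n^{\kappa_1},n^{\kappa_2}]$ if $n<|\omega|$, and vanishes otherwise. Therefore
$$\Big|h(\omega)+\sum_na_nh(\omega/n)\Big|\le\tfrac14h(\omega)\qquad\text{for }|\omega|>R,$$
while for $1<|\omega|\le R$ the left side is bounded independently of $\lambda$.

Integrating (5.2) for the first block against $h$, we get
$$\int\varphi h\le\tfrac14\int|\varphi|h+C(1+S).$$
For the second block, (5.2) bounds the negative part of $\varphi$:
$$\varphi^-(\omega)\le\sum_{n\ge2}|b_n||\varphi(n\omega)|+C|\omega|^\gamma,\qquad\text{whence}\qquad\int\varphi^-h\le\tfrac18\int|\varphi|h+C .$$
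Since $|\varphi|=\varphi+2\varphi^-$, it follows that $\int|\varphi|h\le C'(1+S)$. Letting $\lambda\to\infty$ proves (5.3).

The function $\varphi$ has polynomial growth, so $I_w$ is finite for large arguments. If the infimum of these arguments exceeded $\max(2,\gamma)$, taking it as $\kappa_0$ would contradict (5.3). Hence $I_w$ is finite at every argument above $\max(2,\gamma)$. The lemma now follows from (5.3) with $\kappa_0=\kappa$. □

The second lemma uses (B) to pass to functions that are neither even nor translation invariant. On $\mathbb T^3\times\mathbb T^3$, with $S=Y-X$, let
$$Z(X,Y)=e^{iX_1}(e^{iS_2}-1)(e^{iS_3}-1).$$

LEMMA 5.2. *Assume* (B). *Let $W$ have exponent $\gamma$, and let $\kappa\ge\gamma$. There is $C$ such that, if $w\in W$ and $|\varphi_w(\omega)|\le A\langle\omega\rangle^\kappa$ for all $\omega$, then $|w(Z_L)|\le C(1+A)\langle L\rangle^\kappa$ for all $L$.*

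PROOF. Let $\Pi F(X,Y)=\int e^{-it_1}F(X+t,Y+t)\,dt$, so that $\Pi Z=Z$. For a block $\mathbf m$ on $\mathbb T^3$, the function $t\mapsto w((K_{\mathbf m})_{L,t})+C_{\mathbf m}\langle L\rangle^\gamma$ is non-negative. Its Fourier coefficients are therefore bounded by its mean. Adding the corresponding non-negative mean for $-L$ gives
$$|w((\Pi K_{\mathbf m})_L)|\le w\big(\Psi_{\mathbf m}(Ls)+\Psi_{\mathbf m}(-Ls)\big)+2C_{\mathbf m}\langle L\rangle^\gamma .$$
The function $\Psi_{\mathbf m}(S)+\Psi_{\mathbf m}(-S)$ is a series in $1-\cos n\cdot S$, $n\in\mathbb Z^3$, with rapidly decreasing coefficients. Hence

$$|w((\Pi K_{\mathbf m})_L)|\le C'_{\mathbf m}(1+A)\langle L\rangle^\kappa. \tag{5.4}$$

We next show that $Z$ lies in the closed complex span $\mathcal S$ of the $K_{\mathbf m}$ in $C^\infty$. By (2.2), $\mathcal S$ contains $K_m$ for every positive $m$. Write $\Delta a=a(Y)-a(X)$. For real smooth $a$,
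$$K_{1+\varepsilon a}=\varepsilon^2c_2(\Delta a)^2+\frac{\varepsilon^3}2\Big[(c_2+2c_3)(\Delta a)^3-c_2\,\Delta(a^2)\Delta a\Big]+O(\varepsilon^4)$$
in $C^\infty$. By polarization, $\mathcal S$ contains all products $\Delta a\Delta b$. By (B) and polarization again, it contains all products $\Delta a\Delta b\Delta c$. It therefore contains
$$2a(X)\Delta b\Delta c=\Delta(ab)\Delta c+\Delta(ac)\Delta b-\Delta(bc)\Delta a-\Delta a\Delta b\Delta c .$$
The choice $a=e^{i(X_1-X_2-X_3)}$, $b=e^{iX_2}$, $c=e^{iX_3}$ gives $Z\in\mathcal S$.

Applying $\Pi$, we can write $Z=\Pi G+e^{iX_1}F(S)$. Here $G$ is a finite combination of kernels $K_{\mathbf m}$, while $F$ is as small as we please in $C^\infty$ and satisfies $F(0)=0$, $\nabla F(0)=0$. Setting the variables equal to zero one at a time, we obtain
$$F=\sum_{j=1}^3(e^{iS_j}-1)F_j,$$
with $F_j$ small in $C^\infty$ and $F_j(0)=0$. Thus $F_j=\sum_n\varepsilon_{jn}(e^{in\cdot S}-1)$.

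Let $T_{jn}$ be the matrix with rows $e_1,n,e_j$. For any given $\kappa'\ge\kappa$ we can arrange that $\sum|\varepsilon_{jn}|\langle T_{jn}\rangle^{\kappa'}\le1/2$. By (5.4),

$$|w(Z_L)|\le C_{\kappa'}(1+A)\langle L\rangle^\kappa+\sum_{j,n}|\varepsilon_{jn}|\,|w(Z_{T_{jn}L})|. \tag{5.5}$$

If $w(Z_L)=O(\langle L\rangle^{\kappa'})$, iteration of (5.5) yields $|w(Z_L)|\le2C_{\kappa'}(1+A)\langle L\rangle^\kappa$. Since $w$ has finite order, this hypothesis holds for some $\kappa'$. By the conclusion, it then holds for $\kappa'=\kappa$. Repeating the argument with $\kappa'=\kappa$ gives a constant independent of $w$. □

Fix an even smooth function $\chi:\mathbb R^d\to[0,1]$, equal to $1$ for $|s|\le1/2$ and to $0$ for $|s|\ge1$.

LEMMA 5.3. *Suppose that $|w(Z_L)|\le A\langle L\rangle^\kappa$ for all $L$. Let $E\in\mathcal E$ be $O(|s|^q)$, where $q=2$ or $3$. Then*
$$|w(\chi(s/\delta)E)|\le C_{E,\kappa}\,A\,\delta^{q-\kappa},\qquad0<\delta\le2\operatorname{diam}M .$$

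PROOF. By Taylor's formula and a partition of unity, $E$ is the restriction of a sum $\sum_{|I|=q}s^IE_I(x,y)$ with $E_I\in C_c^\infty(\mathbb R^{2d})$. Put $S=s/\delta$. Since $S_j/(e^{iS_j}-1)$ is smooth for $|S|\le1$, we have
$$\chi(S)E=\delta^q\sum_j(e^{iS_j}-1)G_j(x,S),$$
where $G_j(x,0)=0$ and the $G_j$ remain in a bounded subset of $C_c^\infty$ as $\delta$ varies. By Fourier inversion,
$$G_j(x,S)=\iint\hat G_j(\xi,\omega)\,e^{i\xi\cdot x}(e^{i\omega\cdot S}-1)\,d\xi\,d\omega .$$
It remains to apply the hypothesis to the matrices with rows $\xi,\ \omega/\delta,\ e_j/\delta$ and to integrate. □

PROOF OF PROPOSITION 4.1. Apply Lemma 5.1 to $W_r$, with a fixed $\kappa>r(r+1)$, and put $S(w)=\sup_{|\omega|\le R}|\varphi_w|$. We have $\varphi_w=\varphi_w*\vartheta$ for any even Schwartz function $\vartheta$ whose Fourier transform equals $1$ near $\{|s|\le\operatorname{diam}M\}$. The lemma therefore implies
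$$|\varphi_w(\omega)|\le C(1+S(w))\langle\omega\rangle^{\kappa+d}.$$
Now use Lemma 5.2, and then Lemma 5.3 with $\delta=2\operatorname{diam}M$. They show that the functionals $w/(1+S(w))$, $w\in W_r$, are pointwise bounded on $\mathcal E$. By the Banach–Steinhaus theorem, there are $C_0$ and $k$ such that

$$|w(E)|\le C_0(1+S(w))\|E\|_k,\qquad w\in W_r,\ E\in\mathcal E. \tag{5.6}$$

The functions $1-\cos\omega\cdot s$ with $|\omega|\le R$ form a compact subset of $\mathcal E$. Each of them is the limit, as $\varepsilon\to0$, of the kernels of the blocks
$$(4c_2\varepsilon^2)^{-1}(1\pm\varepsilon\cos\omega\cdot x,\ 1\pm\varepsilon\sin\omega\cdot x).$$
So there are finitely many blocks $\mathbf u_j$ such that each of these functions is within $1/(2C_0)$ of some $K_{\mathbf u_j}$ in the norm $\|\cdot\|_k$. Let $\mathbf u$ be their concatenation.

For $w\in W_r$ we have $|w(K_{\mathbf u_j})|\le w(K_{\mathbf u_j})+2N_r(\mathbf u_j)$. Hence (5.6) gives
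$$S(w)\le\tfrac12(1+S(w))+w(K_{\mathbf u})+2N_r(\mathbf u).$$
If $\|E\|_k\le1/(2C_0)$, a second use of (5.6) yields
$$w(K_{\mathbf u}+E)\ge w(K_{\mathbf u})-\tfrac12(1+S(w))\ge-1-2N_r(\mathbf u).$$
By the bipolar theorem, $\mathcal B_r=\{E:w(E)\ge-1\text{ for all }w\in W_r\}$. Thus $(1+2N_r(\mathbf u))\mathcal B_r$ contains a neighbourhood of $K_{\mathbf u}$. □

For Proposition 4.2 we show that every $w\in W_*$ behaves like the generator of a process with jumps, in analogy with Courrège (1965). This is where (A) is needed.

LEMMA 5.4. *Under* (A), *every $w\in W_*$ is a non-negative measure off the diagonal.*

PROOF. Let $Tx=Bx+b$ be a random affine map of $\mathbb R^d$, with a smooth density supported close to the identity. Put $\tilde w(F)=\mathrm E\,w(F(Tx,Ty))$. Then $\tilde w(K_{\mathbf u})\ge-|\mathbf u|$ for every block on $\mathbb R^d$. Since $\tilde w\to w$ as the density concentrates at the identity, it suffices to prove the assertion for $\tilde w$.

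For a unit vector $e$, the pair $(Tx,Be)$ has a density $\pi(x,e;x',e')$. It is smooth in all variables and vanishes unless $1/2\le|e'|\le2$. For $x\ne y$, the density of $(Tx,Ty)$ at $(x',y')$ is therefore
$$|s|^{-d}\,\pi\big(x,s/|s|;\,x',(y'-x')/|s|\big).$$
Apply $w$ to this function of $(x,y)$. Since $w$ has finite order, we find that, off the diagonal, $\tilde w$ is a smooth function $h$ of bounded support with $|h(x,y)|\le C|s|^{-N}$ for some $N$.

Suppose that $h$ is negative somewhere. Then $h<0$ on $U'\times V$ for two disjoint closed balls $U'$ and $V=\{|x-y_0|\le r_0\}$. Let $\chi_U$ be smooth, with values in $[0,1]$, supported in $U'$ and equal to $1$ on a smaller ball $U$. Let $\beta(x)=\exp(-1/(|x-y_0|^2-r_0^2))$ outside $V$, and $\beta=0$ on $V$. For fixed $0<\delta<1$ and $\eta$ as in (3.1), put
$$u=\eta+(1-\eta)\big(\chi_U+\delta(1-\chi_U)\beta\big).$$
Then $\eta\le u\le1$, with $u=1$ on $U$ and $u=\eta$ on $V$. For every multi-index $I\neq0$ and every $0<\varepsilon<1$, we have, on bounded sets and uniformly in $\eta$,

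$$|\partial^Iu|\le C_{I,\varepsilon}\,u^{1-\varepsilon}. \tag{5.7}$$

Use a smooth cutoff to split $f$ into two non-negative parts, the first supported in $[1/4,4]$ and the second vanishing on $[1/2,2]$. Write $K_u=K^0+K^1$ accordingly. On the support of $K^0$, the values $u(x)$ and $u(y)$ are comparable. By (5.7) and homogeneity, $K^0$ is bounded in every $C^k$ norm, uniformly in $\eta$. The same is true of $K_{2-u}$. Applying $\tilde w$ to the kernel of the block $(u,2-u)/f(\eta)$, whose mass tends to $0$, we obtain

$$\liminf_{\eta\to0}\iint h\,K^1/f(\eta)\ge0. \tag{5.8}$$

By (5.7), $u^{1/N}$ is Lipschitz, uniformly in $\eta$. Where $K^1\ne0$, one of $u(x),u(y)$ exceeds twice the other, so the larger is $O(|s|^N)$. By (3.2), the integrand in (5.8) is therefore uniformly bounded. By (3.1) and (3.2), it behaves as follows:

- for $y\notin V$ it tends to $0$;
- on $U\times V$ it equals $h$ for small $\eta$, and on the rest of $U'\times V$ it is non-positive;
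- for $x\notin U'$ and $y\in V$ its upper limit is at most $\delta\beta(x)|h(x,y)|$.

For $y\in V$ we have $\beta(x)\le C|x-y|^N$. By Fatou's lemma, the upper limit of the integral in (5.8) is at most $\iint_{U\times V}h+C\delta$, with $C$ independent of $\delta$. This is negative for small $\delta$, contradicting (5.8). □

PROOF OF PROPOSITION 4.2. By the Hahn–Banach theorem and homogeneity, it suffices to show that $w(\rho)\ge0$ for every contrast function $\rho$ and every $w\in W_*$. Choose the embedding so that (2.1) holds. Let $\nu$ be the measure of Lemma 5.4, and put $\kappa=5/2$.

By Lemma 5.1, $\int|\varphi_w|\langle\omega\rangle^{-\kappa-d}d\omega<\infty$. If $F\in C_c^\infty(\mathbb R^d)$ is even and $F(0)=0$, Fourier inversion gives

$$|w(F(s/\delta))|=\Big|\int\delta^d\hat F(\delta\omega)\varphi_w(\omega)\,d\omega\Big|\le C_F\,\delta^{-\kappa},\qquad0<\delta\le1. \tag{5.9}$$

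The constant is uniform on bounded sets of such $F$. Taking $F\ge0$ supported in an annulus and summing over dyadic scales, we find that
$$\nu\{|s|\ge\delta\}=O(\delta^{-\kappa}),\qquad\text{and hence}\qquad\int|s|^3d\nu<\infty .$$

For $|\omega|\ge1$, split $1-\cos\omega\cdot s$ by means of the cutoff $\chi(|\omega|s)$. The inner part is controlled by (5.9), and the outer part by the bound on $\nu$. Thus $\varphi_w(\omega)=O(\langle\omega\rangle^\kappa)$. If $E\in\mathcal E$ is $O(|s|^3)$, Lemmas 5.2 and 5.3 now give $w(\chi(s/\delta)E)=O(\delta^{1/2})$. Letting $\delta\to0$, we conclude that

$$w(E)=\int E\,d\nu\qquad\text{for every }E\in\mathcal E\text{ with }E=O(|s|^3). \tag{5.10}$$

Let $\mathbf m$ be the multiple of the block $(1\pm\varepsilon\cos t)$ on $\mathbb T$ for which $\Psi_{\mathbf m}''(0)=2$. The function $\Psi_{\mathbf m}$ is even, and it tends to $2(1-\cos t)$ in $C^\infty$ as $\varepsilon\to0$. Since $t^2-2(1-\cos t)\ge c\min(t^4,1)$, we can fix $\varepsilon$ so that $\Psi_{\mathbf m}(t)\le t^2$ on $\mathbb R$. Put
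$$\sigma_\lambda(s)=\lambda^{-2}\sum_{j=1}^d\Psi_{\mathbf m}(\lambda s_j).$$
By (5.1) with $\gamma=0$, we have $w(\sigma_\lambda)\ge-C\lambda^{-2}$.

For each $\lambda$, the function $\rho-\sigma_\lambda$ is $O(|s|^3)$ by (2.1). It is bounded below by $\rho-|s|^2\ge-C|s|^3$, uniformly in $\lambda$, and it tends pointwise to $\rho$ as $\lambda\to\infty$. By (5.10) and Fatou's lemma,
$$w(\rho)\ge\liminf_{\lambda\to\infty}\Big(-C\lambda^{-2}+\int(\rho-\sigma_\lambda)\,d\nu\Big)\ge\int\rho\,d\nu\ge0 .$$
□
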